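\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Simultaneous All-Pay Auctions with Incommensurable Budgets:\\
A Universal Tie-Breaking Rule for Symmetric Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players with hard budgets bid for $n$ heterogeneous items in simultaneous all-pay auctions.
Liu, Qin and Wang studied this game for at most three items and asked whether Nash equilibria exist for more.
We give an explicit tie-breaking rule that depends only on the two budgets and the tied bid.
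If the budget ratio is irrational or an integer, and the players agree on the value of each item, then an exact equilibrium exists under this rule for every $n$, all values and all continuous bid costs.
This includes the continuous Colonel Blotto game.
The condition on the ratio is sharp once part of a bid may be free of charge: at every other ratio no rule of this kind guarantees existence, and at irrational ratios our rule is forced on a dense set of bids.
The arithmetic also matters when bids are paid in full.
For irrational ratios and suitable values, equilibrium bids approximate the steps of Euclid's algorithm on the budgets.
When the players value the items differently, we prove existence under the same rule if the ratio is irrational and exceeds $n-1$.
\end{abstract}

\section{Introduction}
A candidate divides a campaign fund among districts, and a firm divides a research budget among patent races.
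In both cases the money is spent whether or not the contest is won, and money spent on one contest is unavailable for the others.
Simultaneous all-pay auctions with budget constraints model such situations.
If unspent money has no value, the model becomes the Colonel Blotto game.

\citet{liu-2025} study two players with unequal hard budgets and heterogeneous items.
They construct equilibria in a number of cases with at most three items, and they leave existence for more items open.
Their model has one notable feature.
Ties are settled by a fair coin, except at a single bid on each item: the highest bid that both players can afford and that exceeds neither player's value.
There the item goes to the player who could go higher, if there is one.

With several items, a player reaches his limit in many other ways.
He may have matched the opponent's whole budget on one item and placed the remainder on a second.
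The opponent may have matched that remainder and placed her own remainder on a third.
Each step produces a new bid that one player cannot raise and the other would like to exceed by an infinitesimal amount.
These discontinuities obstruct the usual existence theorems, and explicit solutions are known only in special cases.

We follow this process to its end.
Let $B_s\ge B_w$ be the budgets of the strong and the weak player.
The critical bids form the orbit of the rotation by $B_s$ on a circle of length $B_w$.
The forward orbit consists of limits of the strong player, and the backward orbit consists of limits of the weak player.
If $B_s/B_w$ is irrational, the two halves never meet, so every such tie can be decided against the player whose limit it is.
We call this the \emph{rotation rule}.

\subsection{Our contribution}
Values are \emph{symmetric} if the players agree on the value of each item; different items may have different values.
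A \emph{tie-breaking rule} may depend on the budgets and the tied bid, and on nothing else.
\begin{itemize}
\item For symmetric values and an irrational or integer budget ratio, the rotation rule yields an exact Nash equilibrium for any number of items and any continuous costs (Theorem~\ref{thm:main}).
For irrational ratios, a non-explicit variant does the same for monotone constant-sum prizes, such as a weighted majority of the items (Theorem~\ref{thm:monotone}).
\item The condition on the ratio cannot be weakened in this generality.
If part of a bid may be free of charge, then every tie-breaking rule fails at every non-integer rational ratio.
At an irrational ratio, a rule that never fails must agree with ours on a dense set (Theorem~\ref{thm:necessity}).
\item For symmetric values, the treatment of ties does not affect the value of the associated zero-sum game at irrational ratios.
At a ratio with denominator $q$, it changes that value by at most $1/q$ times the largest item value, and it does change it in some instance (Theorem~\ref{thm:gap}).
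The same construction shows that, at irrational ratios and for suitable values, equilibrium bids approximate Euclid's algorithm (Theorem~\ref{thm:euclid}).
\item For arbitrary asymmetric values, the rotation rule yields an equilibrium if the ratio is irrational and exceeds $n-1$ (Theorem~\ref{thm:asymmetric}).
\end{itemize}
Our results concern existence and do not give the equilibrium distributions in closed form.
The rotation rule differs from the rule of \citet{liu-2025}, and we do not claim exact existence under theirs.

\subsection{Related work}
\citet{baye-1996} solve the single-item auction without budgets, and \citet{che-1998} solve it for two players with a common cap.\footnote{The single-item instance that \citet[Proposition~1]{liu-2025} give as an example of non-existence has budgets $2$ and values $4$ and $3$.
It does have an equilibrium, of the Che--Gale form.
The first player uses density $1/3$ on $(0,1]$ and mass $2/3$ at $2$.
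The second uses mass $1/4$ at $0$, density $1/4$ on $(0,1]$ and mass $1/2$ at $2$.
We do not use that example.}
\citet{roberson-2012} treat budgets and identical items.
For the Colonel Blotto game with unequal budgets, exact equilibria are known for two items \citep{gross-1950,macdonell-2015} and for identical items \citep{roberson-2006}.
They are also known when the equilibrium marginals for budgets in expectation can be coupled to meet the hard budgets \citep{kovenock-2021,perchet-2022}.
For symmetric values, this requires that no item carry more than a fraction $B_w/(2B_s)$ of the total value.

Two general results are closest to ours.
\citet{simon-1990} prove that an equilibrium exists for some way of sharing ties.
Their sharing rule is not explicit, and it may depend on the values, the costs and both entire bid vectors.
\citet{bichler-2026} prove the minimax equality for the Blotto game with symmetric values and fair ties, and they compute $\varepsilon$-equilibria in polynomial time.
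They also point out that earlier assertions of exact existence rest on theorems whose hypotheses can fail in this game.
That care is needed is an old lesson: a Blotto game with a head start may have no value \citep{sion-1957}.
To our knowledge, no fixed rule was previously known to give exact equilibria for all $n$, all symmetric values and almost all budgets.

We use several known ideas.
Costs are absorbed into a zero-sum game as in \citet{moulin-1978}; \citet{kazmierowski-2024} does this for discrete Blotto games.
Replacing a bid vector by a nearby one that avoids ties is the standard way to verify payoff security \citep{reny-1999,allison-2014}, and \citet{bichler-2026} also use perturbations that respect the budget.
For rational ratios, the inequality behind our rule is the fractional cut of \citet{gomory-1958}.

\section{Preliminaries}
There are two players $s$ and $w$ with budgets $B_s\ge B_w>0$, and a set $[n]=\{1,\dots,n\}$ of items.
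Let $r=B_s/B_w$, and let $-i$ denote the opponent of $i$.
Player $i$ chooses a bid vector in
\[
X_i=\{x\in\R_{\ge0}^n:|x|\le B_i\},\qquad |x|=\textstyle\sum_j x_j .
\]
Each item goes to the higher bidder.
Player $i$ receives $v_{ij}>0$ for each item $j$ that he wins, and he pays $c_i(x)$ for his own bid vector $x$.
Throughout, $c_i:X_i\to\R$ is continuous.
Three cases have names.
\begin{itemize}
\item In the \emph{standard auction}, $c_i(x)=|x|$. These are the costs in \citet{liu-2025}.
\item In the \emph{Blotto game}, $c_i=0$.
\item In an \emph{auction with allowances}, $c_i(x)=\sum_j(x_j-\alpha_{ij})^+$ with $\alpha_{ij}\ge0$. This class contains the previous two.
\end{itemize}
Values are \emph{symmetric} if $v_{sj}=v_{wj}=v_j$ for all $j$, and then $v_{\max}=\max_jv_j$.
Proportional value vectors reduce to this case by rescaling one player's utility.

We usually write $x,F$ for a pure and a mixed strategy of $s$, and $y,G$ for those of $w$.
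A mixed strategy is a Borel probability measure on $X_i$, so the budget holds in every realization.
A profile is an \emph{$\varepsilon$-equilibrium} if no deviation gains more than $\varepsilon$, and a \emph{Nash equilibrium} if this holds with $\varepsilon=0$.

Fix the budgets.
A \emph{tie-breaking rule} is a function $\tau:[0,\infty)\to[0,1]$.
If both players bid $t$ on an item, then $s$ wins it with probability $\tau(t)$.
We write $\ell_s=1-\tau$ and $\ell_w=\tau$ for the probabilities of losing a tie.
Almost surely, ties occur only at the countably many bids that are atoms of both marginals, so expected utilities $u_i^\tau$ are defined for every $\tau$.

For comparison we also use a wider notion.
A \emph{sharing rule} consists of Borel functions $p_j(x,y)\in[0,1]$ giving the probability that $s$ wins item $j$, with $p_j=1$ if $x_j>y_j$ and $p_j=0$ if $x_j<y_j$.
Every sharing rule satisfies $\underline u_i\le u_i^p\le\overline u_i$, where $\underline u_i$ and $\overline u_i$ are the utilities of $i$ when he loses all ties and when he wins all ties.

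Let $\Lambda=\Z B_s+\Z B_w$, and write $t\equiv t'$ if $t-t'\in\Z B_w$.
The \emph{rotation rule} $\tau^*$ equals $\frac12$ outside $\Lambda$.
On $\Lambda$ it is defined as follows.
\begin{itemize}
\item If $r$ is irrational, then $t\equiv kB_s$ for a unique integer $k$. We set $\tau^*(t)=0$ if $k\ge1$, and $\tau^*(t)=1$ if $k\le0$.
\item If $r$ is rational with denominator $q$ in lowest terms, then $t\equiv kB_s$ for a unique $k\in\{1,\dots,q\}$. We set $\tau^*(t)=k/q$ for $t>0$, and $\tau^*(0)=0$.
\end{itemize}
Put $\gamma=0$ in the first case and $\gamma=1/q$ in the second.
For an integer ratio, the rule gives ties at $B_w$ to $s$ and ties at $0$ to $w$, and it tosses a fair coin in between.

\medskip
\noindent\textbf{Example}:
Let $B_w=1$ and $B_s=\sqrt2$.
Player $w$ cannot raise a bid of $1$, so a tie at $1$ goes to $s$.
If $s$ bids $(1,\sqrt2-1)$, he can raise the second bid only by giving up the tie at $1$, so a tie at $\sqrt2-1$ goes to $w$.
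The bid $(\sqrt2-1,2-\sqrt2)$ of $w$ then assigns ties at $2-\sqrt2$ to $s$, and the process continues without conflict.
For $B_s=3/2$, the same reasoning assigns the tie at $1/2$ first to $w$ and then to $s$.

\section{Nash Equilibrium with Symmetric Values}\label{sec:symmetric}
We begin with two lemmas that hold for arbitrary values.
The first describes the ties that a player loses when he spends his whole budget.

\begin{lemma}\label{lem:arithmetic}
Let $t_1,\dots,t_m>0$.
Under the rotation rule,
\[
\sum_jt_j=B_w\ \Longrightarrow\ \sum_j\ell_w(t_j)\ge1,
\qquad\quad
\sum_jt_j=B_s\ \Longrightarrow\ \sum_j\ell_s(t_j)\ge1-\gamma .
\]
\end{lemma}

A player can always lower one positive bid slightly and use the savings to raise all the others.
He then loses one tie and wins the rest.
So if the rule already costs him one tie in total, he can do as well without relying on ties.
To state this, define the \emph{deficit} of $x\in X_i$ under a rule by
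\[
D_i(x)=0\quad\text{if }|x|<B_i,
\qquad
D_i(x)=\Big(1-\sum_{j:\,x_j>0}\ell_i(x_j)\Big)^+\quad\text{if }|x|=B_i .
\]

\begin{lemma}\label{lem:sacrifice}
For every tie-breaking rule $\tau$, every $x\in X_i$ and every mixed strategy $H$ of player $-i$,
\[
u_i^\tau(x,H)\le\sup_{z\in X_i}\underline u_i(z,H)+D_i(x)\max_jv_{ij}.
\]
\end{lemma}

Now let the values be symmetric, and define
\[
U(x,y)=\text{(expected value of the items won by $s$)}-c_s(x)+c_w(y).
\]
Then $u_s=U-c_w(y)$ and $u_w=\sum_jv_j-U-c_s(x)$.
Each player's gain from a deviation is therefore the same as in the zero-sum game in which $s$ maximizes $U$ and $w$ minimizes it.
We write $U^+$ when all ties go to $s$, $U^-$ when all ties go to $w$, and $U^*$ under the rotation rule.
The next lemma is the minimax theorem for semicontinuous payoffs \citep{glicksberg-1950,fan-1953}.

\begin{lemma}\label{lem:minimax}
The following equalities hold, and the maximum and the minimum are attained:
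\[
V^+:=\max_F\inf_yU^+(F,y)=\inf_G\sup_xU^+(x,G),
\qquad
V^-:=\min_G\sup_xU^-(x,G)=\sup_F\inf_yU^-(F,y).
\]
Moreover, $V^-\le V^+$.
\end{lemma}

Call $F$ \emph{optimistic} if it attains the maximum defining $V^+$, and call $G$ \emph{optimistic} if it attains the minimum defining $V^-$.
An optimistic strategy is optimal for a player who expects to win every tie.
The two players cannot both be right in this expectation.
Nevertheless, at irrational ratios Lemmas~\ref{lem:arithmetic} and~\ref{lem:sacrifice} show that the rotation rule preserves both guarantees.
This gives our main theorem.

\begin{theorem}\label{thm:main}
Let $r$ be irrational or an integer.
For every $n$, all symmetric values and all continuous costs, the game has a Nash equilibrium under the rotation rule.

If $r$ is irrational, these equilibria are exactly the pairs of optimistic strategies, and they include every Nash equilibrium under every sharing rule.
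\end{theorem}

\begin{corollary}\label{cor:standard}
For all but countably many budget ratios, every standard auction and every Blotto game with symmetric values has a Nash equilibrium under the rotation rule.
\end{corollary}

In an election, the prize is usually not additive over districts.
Let $W$ be a real function on the subsets of $[n]$ that is nondecreasing under inclusion.
Suppose that, when $s$ wins the set $S$, he receives $W(S)$ and his opponent receives $W([n])-W(S)$, before costs.
Weighted majority is the case where $W$ is a threshold function.

\begin{theorem}\label{thm:monotone}
Let $r$ be irrational.
There is a tie-breaking rule with values in $\{0,1\}$ under which this game has a Nash equilibrium for every $n$, every nondecreasing $W$ and all continuous costs.
\end{theorem}

This rule is not explicit.
It replaces the fair coin by the sign of a $\mathbb{Q}$-linear function on $\R$.

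\section{Necessity of the Rotation Rule}\label{sec:necessity}
We next show that neither the condition on $r$ nor the intricacy of the rule can be avoided in Theorem~\ref{thm:main}.
The following lemma turns suitable bid vectors with positive deficit into auctions without equilibrium.

\begin{lemma}\label{lem:test}
Fix a tie-breaking rule and a player $i$.
Let $t_1,\dots,t_n>0$ sum to $B_i$.
Suppose that $[n]$ is partitioned into nonempty groups such that:
\begin{enumerate}
\item[(a)] each group either has $\sum_{j}t_j<B_{-i}$ or is a single item with $t_j=B_{-i}$, and at least one group is of the first kind;
\item[(b)] $t_j+t_k>B_{-i}$ whenever $j$ and $k$ lie in different groups.
\end{enumerate}
Consider the auction with allowances $\alpha_{ij}=B_i$ and $\alpha_{-i,j}=t_j$, in which every item has value $v$ to both players.
If $\sum_j\ell_i(t_j)<1$, then it has no Nash equilibrium for any sufficiently small $v>0$.
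\end{lemma}

Applying Lemma~\ref{lem:test} to the two players alternately makes the reasoning of the Example rigorous.

\begin{theorem}\label{thm:necessity}
Suppose that $r$ is not an integer.
Let $\tau$ be a tie-breaking rule under which a Nash equilibrium exists in every auction with allowances that has these budgets and at most $\lfloor r\rfloor+2$ items, all of the same value to both players.
Then $r$ is irrational, and $\tau=\tau^*$ on $\Lambda\cap(0,B_w]$.
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Given the budgets, some tie-breaking rule guarantees a Nash equilibrium in all auctions with allowances and symmetric values if and only if $r$ is irrational or an integer.
\end{corollary}

Both halves of an irrational orbit are dense.
At an irrational ratio, a rule with this guarantee is therefore discontinuous at every point of $[0,B_w]$.
In particular, neither the fair coin nor the rule that favors the strong player has it.

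\section{Nash Equilibrium and Euclid's Algorithm}\label{sec:euclid}
The examples of Section~\ref{sec:necessity} use allowances.
We now show that the arithmetic of the budgets also matters in the standard auction and in the Blotto game.
Values are symmetric throughout this section.

The construction adds one very valuable item at a time.
The richer player secures it by matching the opponent's budget, and the opponent enforces this price by occasionally bidding everything on it.
Since the identity of the richer player changes along the way, we name the players $1$ and $2$ and define $U^\pm$ and $V^\pm$ with player $1$ in the role of $s$.

\begin{lemma}\label{lem:step}
Let $\G$ be a game with budgets $(A,B)$, where $A,B>0$, and with costs $c|x|$ for both players, where $c\in\{0,1\}$.
Let $\G_M$ have budgets $(A+B,B)$, the same cost rate, the items of $\G$, and one more item of value $M$.
Then, for each choice of sign,
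\[
V^\pm(\G_M)=M-cB+V^\pm(\G)+o(1)\qquad\text{as }M\to\infty .
\]
\end{lemma}

Passing from $(A+B,B)$ to $(A,B)$ is one step of the subtractive Euclidean algorithm.
The algorithm reaches equal budgets exactly when the ratio is rational, and with equal budgets a tie can decide an item.

\begin{theorem}\label{thm:gap}
Let the values be symmetric.
\begin{enumerate}
\item[(a)] For all continuous costs, $0\le V^+-V^-\le\gamma v_{\max}$.
Under every sharing rule, an $\varepsilon$-equilibrium exists for every $\varepsilon>\gamma v_{\max}$.
\item[(b)] For every pair of budgets with rational ratio, there are a standard auction and a Blotto game with $V^+>V^-$.
\end{enumerate}
\end{theorem}

The bound in (a) does not depend on the number of items, and it is zero at irrational ratios.

For irrational $r$, define the \emph{Euclidean bids} $b_1,b_2\in\R^n$ by processing the items in order.
On each item, the player with more money left bids the amount that his opponent has left, and the opponent bids zero.
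For example, if the budgets are the golden ratio $\varphi$ and $1$, the players win alternately at prices $1,\varphi^{-1},\varphi^{-2},\dots$.
In general, the lengths of the winning streaks follow the continued fraction of $r$.

\begin{theorem}\label{thm:euclid}
Let $r$ be irrational, $n\ge1$ and $\eta>0$.
There are symmetric values $v_1,\dots,v_n$ and an $\varepsilon>0$ with the following property.
In the standard auction, under every sharing rule and in every $\varepsilon$-equilibrium, the bid vector of each player $i$ has expected $\ell_1$-distance at most $\eta$ from $b_i$.
\end{theorem}

Each Euclidean price lies in $\Lambda$, and the rotation rule gives a tie at that price to the player who pays it.

\section{Nash Equilibrium with Asymmetric Values}\label{sec:asymmetric}
With asymmetric values, the reduction to a zero-sum game is unavailable.
We start instead from a sharing rule supplied by \citet{simon-1990}.
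A player loses a tie in equilibrium only if the rest of his budget is committed to ties that he sometimes wins.
When $r>n-1$, tracing these commitments leads to smaller and smaller bids.
The process ends, and it shows that every tie that occurs is resolved as the rotation rule prescribes.

\begin{theorem}\label{thm:asymmetric}
Let $r$ be irrational and $r>n-1$.
For all positive values $v_{sj},v_{wj}$ and all continuous costs, the game has a Nash equilibrium under the rotation rule.
\end{theorem}

This covers two items at every irrational ratio, and three items at every irrational ratio above $2$.

The argument does not extend to three items with $1<r<2$.
Let $d=B_s-B_w$, let the costs be zero, and let the values be $(1,2,2)$ for $s$ and $(2,1,1)$ for $w$.
Give ties on item $1$ to $w$ and the other ties to $s$.
Let $s$ bid $(B_w-d,d,d)$, and let $w$ mix equally between $(B_w-d,d,0)$ and $(B_w-d,0,d)$.
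Player $s$ can win item $1$ only by losing another item with probability at least $\frac12$, and $w$ can win another item only by losing item $1$.
So this is an equilibrium in which $s$ wins ties at $d$, contrary to the rotation rule.
The example limits the proof; it is not a counterexample to existence.

\section{Conclusion and Future Works}
For symmetric values and an irrational or integer budget ratio, one explicit tie-breaking rule guarantees a Nash equilibrium for any number of items.
Among auctions with allowances, these are exactly the ratios at which such a rule exists.

Two questions remain.
First, we do not know whether the rotation rule guarantees existence for asymmetric values when $r$ is irrational and $r<n-1$.
Second, our impossibility result uses allowances.
We do not know which non-integer rational ratios admit a rule that works for all standard auctions with symmetric values.

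\begin{thebibliography}{99}

\bibitem[Allison and Lepore(2014)]{allison-2014}
Blake A. Allison and Jason J. Lepore.
Verifying payoff security in the mixed extension of discontinuous games.
\emph{Journal of Economic Theory}, 152:291--303, 2014.

\bibitem[Baye et al.(1996)]{baye-1996}
Michael R. Baye, Dan Kovenock, and Casper G. de Vries.
The all-pay auction with complete information.
\emph{Economic Theory}, 8(2):291--305, 1996.

\bibitem[Bichler and Ghosh(2026)]{bichler-2026}
Martin Bichler and Abheek Ghosh.
Efficient equilibrium computation in Colonel Blotto games.
arXiv:2611.05221, 2026.

\bibitem[Che and Gale(1998)]{che-1998}
Yeon-Koo Che and Ian L. Gale.
Caps on political lobbying.
\emph{American Economic Review}, 88(3):643--651, 1998.

\bibitem[Fan(1953)]{fan-1953}
Ky Fan.
Minimax theorems.
\emph{Proceedings of the National Academy of Sciences}, 39(1):42--47, 1953.

\bibitem[Glicksberg(1950)]{glicksberg-1950}
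Irving L. Glicksberg.
Minimax theorem for upper and lower semicontinuous payoffs.
RAND Research Memorandum RM-478, 1950.

\bibitem[Gomory(1958)]{gomory-1958}
Ralph E. Gomory.
Outline of an algorithm for integer solutions to linear programs.
\emph{Bulletin of the American Mathematical Society}, 64(5):275--278, 1958.

\bibitem[Gross and Wagner(1950)]{gross-1950}
Oliver Gross and Robert Wagner.
A continuous Colonel Blotto game.
RAND Research Memorandum RM-408, 1950.

\bibitem[Ka\'zmierowski(2024)]{kazmierowski-2024}
Stanis{\l}aw Ka\'zmierowski.
Equilibria of the Colonel Blotto games with costs.
arXiv:2412.08798, 2024.

\bibitem[Kovenock and Roberson(2021)]{kovenock-2021}
Dan Kovenock and Brian Roberson.
Generalizations of the General Lotto and Colonel Blotto games.
\emph{Economic Theory}, 71:997--1032, 2021.

\bibitem[Liu et al.(2025)]{liu-2025}
Yan Liu, Ying Qin, and Zihe Wang.
Simultaneous all-pay auctions with budget constraints.
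arXiv:2505.03291, 2025.

\bibitem[Macdonell and Mastronardi(2015)]{macdonell-2015}
Scott T. Macdonell and Nick Mastronardi.
Waging simple wars: a complete characterization of two-battlefield Blotto equilibria.
\emph{Economic Theory}, 58(1):183--216, 2015.

\bibitem[Moulin and Vial(1978)]{moulin-1978}
Herv\'e Moulin and Jean-Philippe Vial.
Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon.
\emph{International Journal of Game Theory}, 7:201--221, 1978.

\bibitem[Perchet et al.(2022)]{perchet-2022}
Vianney Perchet, Philippe Rigollet, and Thibaut Le Gouic.
An algorithmic solution to the Blotto game using multi-marginal couplings.
arXiv:2202.07318, 2022.

\bibitem[Reny(1999)]{reny-1999}
Philip J. Reny.
On the existence of pure and mixed strategy Nash equilibria in discontinuous games.
\emph{Econometrica}, 67(5):1029--1056, 1999.

\bibitem[Roberson(2006)]{roberson-2006}
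Brian Roberson.
The Colonel Blotto game.
\emph{Economic Theory}, 29(1):1--24, 2006.

\bibitem[Roberson and Kvasov(2012)]{roberson-2012}
Brian Roberson and Dmitriy Kvasov.
The non-constant-sum Colonel Blotto game.
\emph{Economic Theory}, 51:397--433, 2012.

\bibitem[Simon and Zame(1990)]{simon-1990}
Leo K. Simon and William R. Zame.
Discontinuous games and endogenous sharing rules.
\emph{Econometrica}, 58(4):861--872, 1990.

\bibitem[Sion and Wolfe(1957)]{sion-1957}
Maurice Sion and Philip Wolfe.
On a game without a value.
In \emph{Contributions to the Theory of Games III}, pages 299--306. Princeton University Press, 1957.

\end{thebibliography}

\clearpage
\appendix
\noindent{\Large\textbf{APPENDIX}}

\section{Missing proofs in Section \ref{sec:symmetric}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:arithmetic}}]
In both cases the sum of the $t_j$ lies in the group $\Lambda$.
If one $t_j$ lies outside $\Lambda$, then at least two do, and each contributes $\frac12$.
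So assume that $t_j\equiv k_jB_s$ for all $j$, with $k_j$ as in the definition of $\tau^*$.

Let $r$ be irrational.
If $\sum_jt_j=B_w$, then $\sum_jk_j=0$, so some $k_j\le0$ and $\ell_w(t_j)=1$.
If $\sum_jt_j=B_s$, then $\sum_jk_j=1$, so some $k_j\ge1$ and $\ell_s(t_j)=1$.

Let $r$ be rational with denominator $q$.
If $\sum_jt_j=B_w$, then $\sum_jk_j$ is a positive multiple of $q$, so $\sum_jk_j/q\ge1$.
If $\sum_jt_j=B_s$, then $\sum_j(q-k_j)$ is nonnegative and congruent to $-1$ modulo $q$.
It is therefore at least $q-1$, and $\sum_j\ell_s(t_j)\ge1-1/q$.
\end{proof}

Let $\one$ be the all-ones vector and $e_k$ the $k$-th unit vector.
For $x\in X_i$ with $x_k>0$, put
\[
x^{k,\delta}=x+\delta\one-(n+1)\delta e_k .
\]
This lowers bid $k$ by $n\delta$ and raises every other bid by $\delta$.
It lies in $X_i$ for all small $\delta>0$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sacrifice}}]
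Let $\omega_j$ be $v_{ij}$ times the probability under $H$ of a bid of exactly $x_j$ on item $j$.
Then
\[
u_i^\tau(x,H)=\overline u_i(x,H)-\sum_j\ell_i(x_j)\,\omega_j .
\]
By continuity of $c_i$ and the one-sided limits of distribution functions,
\begin{align}
\lim_{\delta\downarrow0}\underline u_i(x+\delta\one,H)&=\overline u_i(x,H)&&\text{if }|x|<B_i,\label{eq:raise}\\
\lim_{\delta\downarrow0}\underline u_i(x^{k,\delta},H)&=\overline u_i(x,H)-\omega_k&&\text{if }x_k>0.\label{eq:lower}
\end{align}
If $|x|<B_i$, the claim follows from \eqref{eq:raise}.
If $|x|=B_i$, let $k$ minimize $\omega_k$ among the items with $x_k>0$.
Then $\sum_j\ell_i(x_j)\omega_j\ge(1-D_i(x))\omega_k$, so
\[
u_i^\tau(x,H)\le\overline u_i(x,H)-\omega_k+D_i(x)\,\omega_k .
\]
The claim follows from \eqref{eq:lower} and $\omega_k\le v_{ik}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:minimax}}]
We use the following form of the theorem of \citet{fan-1953}.
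Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $L$ be a convex set.
If $f:K\times L\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_K\inf_Lf=\inf_L\max_Kf$.

The mixed strategies of each player form a convex set that is compact in the weak topology.
The function $U^+$ is bounded and upper semicontinuous.
By Fatou's lemma and the portmanteau theorem, $F\mapsto U^+(F,G)$ is upper semicontinuous for each $G$.
Fan's theorem gives the statement for $V^+$.
Applying it to $-U^-$, with the players exchanged, gives the statement for $V^-$.
Finally, $U^-\le U^+$ gives $V^-\le V^+$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By Lemma~\ref{lem:arithmetic}, the rotation rule has $D_w=0$ and $D_s\le\gamma$, for every $r$.
Let $F^*$ and $G^*$ be optimistic.
Lemma~\ref{lem:sacrifice}, written in terms of $U$, gives for all $x\in X_s$ and $y\in X_w$
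\begin{align}
U^*(F^*,y)&\ge\inf_{y'}U^+(F^*,y')=V^+,\label{eq:F}\\
U^*(x,G^*)&\le\sup_{x'}U^-(x',G^*)+\gamma v_{\max}=V^-+\gamma v_{\max}.\label{eq:G}
\end{align}
Integrating both inequalities yields
\begin{equation}\label{eq:chain}
V^-\le V^+\le U^*(F^*,G^*)\le V^-+\gamma v_{\max}.
\end{equation}

\emph{Case 1: $r$ is irrational.}
Here $\gamma=0$, so all terms of \eqref{eq:chain} are equal.
By \eqref{eq:F} and \eqref{eq:G}, the pair $(F^*,G^*)$ is a saddle point of $U^*$, and hence a Nash equilibrium.

Conversely, let $(F,G)$ be a Nash equilibrium under a sharing rule $p$, which may be the rotation rule.
Since $U^-\le U^p\le U^+$,
\[
V^-\le\sup_xU^-(x,G)\le U^p(F,G)\le\inf_yU^+(F,y)\le V^+ .
\]
As $V^-=V^+$, both $F$ and $G$ are optimistic.

\emph{Case 2: $r$ is an integer.}
By \eqref{eq:F}, it suffices to find $G$ with $U^*(x,G)\le V^+$ for all $x$.
By Lemma~\ref{lem:minimax}, there are $G_m$ with $\sup_xU^+(x,G_m)\le V^++1/m$.
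After passing to a subsequence, they converge weakly to some $G$.
Since $U^-(x,\cdot)$ is lower semicontinuous,
\begin{equation}\label{eq:limit}
U^-(x,G)\le\liminf_mU^-(x,G_m)\le V^+\qquad\text{for all }x.
\end{equation}
Here $\Lambda=\Z B_w$.
If some coordinate of $x$ lies outside $\Lambda$, then either $|x|<B_s$ or at least two coordinates lie outside $\Lambda$.
In both cases $D_s(x)=0$, so Lemma~\ref{lem:sacrifice} and \eqref{eq:limit} give $U^*(x,G)\le V^+$.

Otherwise all coordinates of $x$ are multiples of $B_w$.
Since $\tau^*(B_w)=1$ and $\tau^*(0)=0$, player $s$ then wins exactly the items with $x_j>0$, whatever $y$ is.
Thus $U^*(x,\cdot)$ is continuous, and $U^*(x,G)=\lim_mU^*(x,G_m)\le V^+$.
\end{proof}

Corollary~\ref{cor:standard} follows, since the rationals are countable.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:monotone}}]
The budgets are linearly independent over $\mathbb{Q}$.
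Extend them to a basis of $\R$ over $\mathbb{Q}$, and choose a $\mathbb{Q}$-linear map $\theta:\R\to\mathbb{Q}$ with $\theta(B_s)=1$ and $\theta(B_w)=-1$.
Let $\tau(t)=1$ if $\theta(t)\le0$, and $\tau(t)=0$ otherwise.

Define $U=W(S)-c_s(x)+c_w(y)$.
As before, the Nash equilibria are the saddle points of $U$.
Since $W$ is nondecreasing, $U^+$ is upper semicontinuous and $U^-$ is lower semicontinuous.
So Lemma~\ref{lem:minimax} holds with the same proof.
Let $F^*$ and $G^*$ be optimistic.
Payoffs against them depend on $\tau$ only at the countably many atoms of their marginals, so we may treat $\tau$ as Borel when integrating.

Fix $x\in X_s$.
If $|x|<B_s$, put $z^\delta=x+\delta\one$.
If $|x|=B_s$, then $\sum_j\theta(x_j)=1$, so $\theta(x_k)>0$ for some $k$.
Then $x_k>0$ and $s$ loses ties at $x_k$, and we put $z^\delta=x^{k,\delta}$.
In both cases, for each $y$ and all small $\delta$, the set $\{j:z_j^\delta>y_j\}$ contains every item that $x$ wins against $y$ under $\tau$.
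By monotonicity of $W$ and Fatou's lemma,
\[
U^\tau(x,G^*)\le\liminf_{\delta\downarrow0}U^-(z^\delta,G^*)\le V^- .
\]
Similarly, if $|y|=B_w$, then $\theta(y_k)<0$ for some $k$, so $y_k>0$ and $w$ loses ties at $y_k$.
The same argument gives $U^\tau(F^*,y)\ge V^+$ for all $y\in X_w$.
Since $V^-\le V^+$, the pair $(F^*,G^*)$ is a saddle point.
\end{proof}

\section{Missing proofs in Section \ref{sec:necessity}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:test}}]
Let $m$ be the number of groups.
In this proof, $z$ denotes a bid vector of $i$ and $y$ a bid vector of $-i$.
Choose $h>0$ so small that $t_j>nh$ for all $j$, and $t_j+t_k-2nh>B_{-i}$ whenever $j$ and $k$ lie in different groups.
Let $0<v\le h/2$.

Let $\phi(z,y)$ be the utility of $-i$.
Player $i$ pays nothing, so his utility is $nv-\phi(z,y)-\sum_j(y_j-t_j)^+$.
Nash equilibria are therefore saddle points of $\phi$.
Suppose that one exists, with value $\phi^*$, and let $H$ be the strategy of $-i$ in it.
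Then $\phi(z,H)\ge\phi^*$ for every $z\in X_i$.

\emph{Step 1: $\phi^*\ge v/m$.}
For small $\delta>0$, put $t_j'=t_j+\delta$ on the groups of the first kind and $t_j'=t_j$ on the others.
Let $-i$ choose a group uniformly, bid $t_j'$ on its items, and bid zero elsewhere.
By (a), this is feasible and $\sum_jt_j'>B_i$.
So every $z\in X_i$ has $z_j<t_j'$ for some $j$.
This strategy therefore earns at least $v/m-n\delta$ against every $z$.
Let $\delta\downarrow0$.

\emph{Step 2: under $H$, almost surely $y_j\le t_j$ for all $j$.}
Let $i$ choose a group uniformly, choose an item $k$ uniformly within it, and bid $t^{k,h}$.
Call this strategy $\xi$, and fix $y$.
An item with $y_j\ge t_j+h$ brings $-i$ at most $v\le\frac12(y_j-t_j)$.
She can win any other item $j$ only if $j=k$ and $y_j\ge t_j-nh$.
By the choice of $h$, all items with $y_j\ge t_j-nh$ lie in one group, and $k$ lies in that group with probability $1/m$.
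After subtracting her payment, we obtain
\[
\phi(\xi,y)\le\frac vm-\frac12\sum_j(y_j-t_j)^+ .
\]
Since $\phi(\xi,H)\ge\phi^*\ge v/m$, the claim follows.

\emph{Step 3: $g_j:=H(y_j=t_j)$ equals $1/m$ for every $j$.}
By Step 2,
\[
v/m\le\phi(t^{j,\delta},H)\le v\,H(y_j\ge t_j-n\delta).
\]
Letting $\delta\downarrow0$ gives $g_j\ge1/m$.
Now choose any one item from each group.
By (b), the $m$ corresponding events $\{y_j=t_j\}$ are disjoint, so each has probability exactly $1/m$.

Finally, let $i$ bid $t$.
By Steps 2 and 3,
\[
\phi(t,H)=\frac vm\sum_j\ell_i(t_j)<\frac vm\le\phi^*,
\]
which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:necessity}}]
Since $r$ is not an integer, $B_s>B_w$.
For $k\in\Z$, let $d_k$ be the number in $(0,B_w]$ with $d_k\equiv kB_s$.
Thus $d_0=B_w$ and $d_1<B_w$.

Apply Lemma~\ref{lem:test} to $i=w$ and the single bid $B_w$.
It gives $\tau(d_0)=1$.
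We claim that, for $k\ge1$,
\begin{equation}\label{eq:induction}
\tau(d_{1-k})=1\ \text{ and }\ d_k\ne B_w
\quad\Longrightarrow\quad
\tau(d_k)=0\ \text{ and }\ \tau(d_{-k})=1 .
\end{equation}

The sum $d_{1-k}+d_k$ lies in $(0,2B_w)$ and is congruent to $B_s$.
So it equals $d_1$ or $d_1+B_w$, and both are at most $B_s$.
Append copies of $B_w$ to $(d_{1-k},d_k)$ to obtain a vector with sum $B_s$.
It has at most $\lfloor r\rfloor+2$ coordinates.
Let each appended copy form its own group.
If $d_{1-k}+d_k=d_1$, put these two bids in one group; otherwise put them in separate groups.
Conditions (a) and (b) hold for $i=s$, and the group of $d_k$ is of the first kind.
Every coordinate other than $d_k$ has $\ell_s=0$.
So Lemma~\ref{lem:test} forces $\ell_s(d_k)=1$, that is, $\tau(d_k)=0$.

Next, $d_k+d_{-k}=B_w$.
Apply Lemma~\ref{lem:test} to $i=w$ and these two bids, taken as one group.
It gives $\tau(d_k)+\tau(d_{-k})\ge1$, which proves \eqref{eq:induction}.

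If $r$ were rational with denominator $q\ge2$, then \eqref{eq:induction} would apply for $k=1,\dots,q-1$.
It would give $\tau(d_1)=0$ and $\tau(d_{1-q})=1$, although $d_{1-q}=d_1$.
Hence $r$ is irrational.
Then \eqref{eq:induction} applies for all $k\ge1$, so $\tau(d_k)=\tau^*(d_k)$ for every $k\in\Z$.
\end{proof}

Corollary~\ref{cor:dichotomy} follows from Theorems~\ref{thm:main} and~\ref{thm:necessity}.

\section{Missing proofs in Section \ref{sec:euclid}}

Lemma~\ref{lem:minimax} does not use the order of the budgets.
Exchanging the names of the players replaces $U^\pm$ by $\sum_jv_j-U^\mp$ and $V^\pm$ by $\sum_jv_j-V^\mp$.
In particular, it leaves $V^+-V^-$ unchanged.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:step}}]
Call the new item $0$, and write bids in $\G_M$ as $(x_0,x)$ and $(y_0,y)$.
Then
\[
U_M^\pm=M\cdot\mathbb{I}[\text{player 1 wins item }0]-cx_0+cy_0+U^\pm(x,y),
\]
where $U^\pm$ is the payoff formula of $\G$, now used for $|x|\le A+B$.
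Let $C$ be a bound on $|U^\pm|+cB$ over this range.
It does not depend on $M$.
The vector $y$ is always feasible in $\G$, and $x$ is feasible in $\G$ whenever $x_0\ge B$.

\emph{Upper bounds.}
Fix a sign and $\varepsilon>0$.
Choose $G$ in $\G$ with $\sup_{|x|\le A}U^\pm(x,G)\le V^\pm(\G)+\varepsilon$.
Let player 2 bid her whole budget on item $0$ with probability $\rho=M^{-1/2}$, and otherwise bid zero on it and play $G$.
If $x_0<B$, the expected payoff is at most $M-\sqrt M+C$.
If $x_0\ge B$, it is at most $M-cB+V^\pm(\G)+\varepsilon+2\rho C$.
For large $M$, the second bound is the larger one.
Since $\varepsilon$ is arbitrary, this proves both upper bounds.

\emph{Lower bounds.}
When ties go to player 1, he can bid $B$ on item $0$ and play an optimistic strategy of $\G$ on the rest.
This gives $V^+(\G_M)\ge M-cB+V^+(\G)$.

Now let ties go to player 2.
Let $G$ be any strategy of hers in $\G_M$, and let $G'$ be its marginal on the old items.
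Player 1 can combine any $x$ satisfying $|x|<A$ with a bid on item $0$ that exceeds $B$ by an arbitrarily small amount.
Also, $U^-(\lambda x,G')\to U^-(x,G')$ as $\lambda\uparrow1$, so the supremum over $|x|<A$ equals that over $|x|\le A$.
Hence
\begin{equation}\label{eq:project}
\sup U_M^-(\cdot,G)\ge M-cB+c\,\E_G[y_0]+\sup_{|x|\le A}U^-(x,G').
\end{equation}
The right side is at least $M-cB+V^-(\G)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gap}}]
(a) The bound is \eqref{eq:chain}, which was proved for every $r$.
For $\delta>0$, Lemma~\ref{lem:minimax} gives $F$ and $G$ with $\inf_yU^-(F,y)\ge V^--\delta$ and $\sup_xU^+(x,G)\le V^++\delta$.
Under any sharing rule $p$, each player's gain from deviating is at most
\[
\sup_xU^p(x,G)-\inf_yU^p(F,y)\le\gamma v_{\max}+2\delta .
\]

(b) Fix $c\in\{0,1\}$.
Since the ratio is rational, repeatedly subtracting the smaller budget from the larger reaches a pair $(g,g)$ with $g>0$.
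For these budgets, take one item of value $v>2g$.
The player who wins ties can bid $g$, so $V^+\ge v-cg>cg\ge V^-$.
Now undo the subtractions one at a time.
At each step, apply Lemma~\ref{lem:step}, exchanging the names of the players if necessary.
It shows that $V^+-V^-$ stays positive when the new value $M$ is large enough.
After finitely many steps we reach the given budgets.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:euclid}}]
All budget ratios in this proof are irrational, so $V^+=V^-=:V$ in each game.
Call $F$ \emph{$\varepsilon$-good} if $\inf_yU^+(F,y)\ge V-\varepsilon$.
Call $G$ \emph{$\varepsilon$-good} if $\sup_xU^-(x,G)\le V+\varepsilon$.
These notions do not depend on how the players are named.

In an $(\varepsilon/2)$-equilibrium under a sharing rule $p$, we have $\sup_xU^p(x,G)-\inf_yU^p(F,y)\le\varepsilon$.
The supremum is at least $V$ and the infimum is at most $V$, so both strategies are $\varepsilon$-good.
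It therefore suffices to find values and an $\varepsilon>0$ such that every $\varepsilon$-good strategy is within expected distance $\eta$ of its player's Euclidean bids.

We prove this by induction on $n$, for all budgets with irrational ratio and all $\eta>0$.
The case $n=0$ is trivial.
For $n\ge1$, name the players so that the budgets are $(A+B,B)$.
The Euclidean bids are $B$ and $0$ on the first item, followed by the Euclidean bids for $(A,B)$.
The induction hypothesis, with accuracy $\eta/2$, gives a game $\G$ with budgets $(A,B)$ and $n-1$ items, and a number $\varepsilon_0>0$.
Let $V$ be the value of $\G$, and put $\varepsilon=\frac12\min\{\varepsilon_0,\eta/2\}$.
Consider $\G_M$, with the new item listed first.
By Lemma~\ref{lem:step}, its value is $M-B+V+o(1)$.
All error terms below are uniform over $\varepsilon$-good strategies.

Let $G$ be $\varepsilon$-good in $\G_M$.
By \eqref{eq:project},
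\[
\E_G[y_0]+\sup_{|x|\le A}U^-(x,G')\le V+\varepsilon+o(1).
\]
The supremum is at least $V$.
So $\E_G[y_0]\le\varepsilon+o(1)$, and $G'$ is $(\varepsilon+o(1))$-good in $\G$.

Let $F$ be $\varepsilon$-good in $\G_M$.
When player 2 bids everything on item $0$, its payoff is at most $M\,F(x_0\ge B)+C$.
Hence $F(x_0<B)=O(1/M)$.
Let $F'$ be the law of the other bids conditional on $x_0\ge B$, which is a strategy in $\G$.
For every $y$ feasible in $\G$,
\[
U_M^+(F,(0,y))=M-B-\E_F|x_0-B|+U^+(F',y)+O(1/M).
\]
It follows that
\[
\inf_yU^+(F',y)-\E_F|x_0-B|\ge V-\varepsilon-o(1).
\]
The infimum is at most $V$.
So $\E_F|x_0-B|\le\varepsilon+o(1)$, and $F'$ is $(\varepsilon+o(1))$-good in $\G$.

For large $M$, both $F'$ and $G'$ are $\varepsilon_0$-good.
Each player's expected distance from his Euclidean bids is then at most $\varepsilon+\eta/2+o(1)$, which is less than $\eta$ for large $M$.
\end{proof}

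\section{Missing proofs in Section \ref{sec:asymmetric}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:asymmetric}}]
We use the following theorem of \citet{simon-1990}.
Suppose that finitely many players have compact metric strategy spaces, and that a payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values.
Then it has a Borel selection for which the game has a mixed Nash equilibrium.

Apply this to the correspondence that assigns to $(x,y)$ the utility pairs obtained from all ways of splitting the tied items.
A Borel selection is induced by a sharing rule $p$: take the admissible vector $(p_j)_j$ of least Euclidean norm that yields the selected pair.
Let $(F,G)$ be a Nash equilibrium under $p$.

Let $T_s$ be the set of bids $t$ such that, for some item $j$, the event $\{x_j=y_j=t,\ p_j<1\}$ has positive probability.
These are the bids at which $s$ sometimes loses a tie.
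Define $T_w$ in the same way, with $p_j>0$.

\emph{Step 1: every $t\in T_i$ equals $B_i$ minus a sum of at most $n-1$ elements of $T_{-i}$.}
The sum may be empty and may contain repetitions.
We treat $i=s$; the other case is the same with the roles exchanged.
For $x\in X_s$, let $\lambda_k(x)$ be the probability against $G$ that item $k$ is tied and lost, and let $\kappa_k(x)$ be the probability that it is tied and won.
Then
\[
u_s^p(x,G)=\overline u_s(x,G)-\sum_kv_{sk}\lambda_k(x).
\]
Let $x$ be a best response with $\lambda_j(x)>0$.
By \eqref{eq:raise} and $u_s^p\ge\underline u_s$, we must have $|x|=B_s$.
Suppose that $k\ne j$, $x_k>0$ and $\kappa_k(x)=0$.
By \eqref{eq:lower}, the deviations $x^{k,\delta}$ earn in the limit at least $\overline u_s(x,G)-v_{sk}\lambda_k(x)$.
This exceeds $u_s^p(x,G)$, which is impossible.
So $\kappa_k(x)>0$ whenever $k\ne j$ and $x_k>0$.
In particular, each such $x_k$ is an atom of the $k$-th marginal of $G$.

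Now let $t\in T_s$, with corresponding item $j$.
The best responses $x$ with $x_j=t$ and $\lambda_j(x)>0$ form a set of positive $F$-measure.
By the previous paragraph this set is countable, so it contains an atom $x$ of $F$.
For this $x$, every positive $x_k$ with $k\ne j$ lies in $T_w$, and $t=B_s-\sum_{k\ne j}x_k$.

\emph{Step 2: $\tau^*=0$ on $T_s$ and $\tau^*=1$ on $T_w$.}
Let $\Delta=B_s-(n-1)B_w$, which is positive.
Applying Step 1 twice, we can write every $t\in T_s$ as
\[
t=B_s-mB_w+t_1+\dots+t_l,
\qquad 0\le m\le n-1,\quad l\ge0,\quad t_1,\dots,t_l\in T_s .
\]
Thus $t\ge\Delta$, and each of $t_1,\dots,t_l$ is at most $t-\Delta$.
Induction on $\lfloor t/\Delta\rfloor$ shows that $t\equiv kB_s$ for some $k\ge1$.
By Step 1, every element of $T_w$ is then congruent to $kB_s$ for some $k\le0$.
Since $r$ is irrational, the claim follows, and $T_s\cap T_w=\emptyset$.

\emph{Step 3: $(F,G)$ is a Nash equilibrium under $\tau^*$.}
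Almost surely, every tie occurs at a common atom of the two marginals.
Such a bid lies in $T_s$ or in $T_w$, and by Step 2 in only one of them.
Hence, almost surely, $p_j(x,y)=\tau^*(x_j)$ on every tied item.
So the utilities at $(F,G)$ are the same under $p$ and under $\tau^*$.
By Lemmas~\ref{lem:arithmetic} and~\ref{lem:sacrifice}, every $x\in X_s$ satisfies
\[
u_s^{\tau^*}(x,G)\le\sup_z\underline u_s(z,G)\le\sup_zu_s^p(z,G)=u_s^p(F,G)=u_s^{\tau^*}(F,G).
\]
The same inequalities hold for $w$.
\end{proof}

\end{document}
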